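# A Stretched-Exponential Lower Bound for Deterministic Pivotal Methods on Unique Sink Orientations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Unique sink orientations of the $N$-dimensional cube are the combinatorial model of principal pivoting methods for complementarity problems. We prove that every deterministic method needs $2^{\Omega(N^{1/50})}$ vertex evaluations, in the worst case, to find the sink of such an orientation. The method may evaluate arbitrary vertices and may use unlimited memory and computation. The hard orientations are not claimed to be acyclic or to arise from linear complementarity problems.

**KEY WORDS.** Complementarity problems – Pivotal methods – Unique sink orientations – Query complexity.

**A.M.S. CLASSIFICATION.** 90C33 – 68Q17

## 1. INTRODUCTION

Let $E=\{-1,1\}^N$ be the vertex set of the $N$-dimensional cube. Let $H$ be a real $N\times N$ matrix with positive principal minors, let $q\in\mathbb R^N$, and consider the complementarity problem

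$$y\ge0,\qquad f(y)=Hy+q\ge0,\qquad y^Tf(y)=0. \tag{1.1}$$

A vertex $x\in E$ selects a complementary basis: we impose $f_i(y)=0$ if $x_i=1$ and $y_i=0$ if $x_i=-1$. Let $g(x)\in E$ be obtained from $x$ by reversing the components whose basic variable is negative. For nondegenerate $q$ the map $g:E\to E$ has the following property [3, 4]:

$$\text{for all }x\ne x'\text{ there is an }i\text{ such that }x_i\ne x'_i\text{ and }g_i(x)=g_i(x'). \tag{1.2}$$

Any map satisfying (1.2) is called a *unique sink orientation*. Indeed, direct the $i$th edge at $x$ away from $x$ when $g_i(x)\ne x_i$. Then (1.2) holds exactly when this gives an orientation with one sink in every face [4]. The sink of the whole cube is the fixed point of $g$, and in the example it gives the solution of (1.1). Linear programming can also be put in this form [5].

By a *deterministic pivotal method* we mean an algorithm that evaluates $g$ at vertices of its choice, each choice being an arbitrary function of the previous answers, and finally outputs the sink. Its cost is the number of evaluations.

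The report of F. Zirilli [1], and in particular the paper [2] contained in it, develops continuous methods for complementarity problems as an alternative to pivotal ones, with large and nonconvex problems in mind. This leads one to ask whether the weakness of pivoting lies in the known rules or in the information that such rules use.

In 1972 V. Klee and G. J. Minty [6] gave exponential examples for the simplex method, and in 1978 K. G. Murty [7] did so for complementary pivoting. Many other individual rules have since been shown to be slow on unique sink orientations; see for example [8, 9]. In 2001 T. Szabó and E. Welzl [4] found a deterministic method of cost $O(1.61^N)$.

Lower bounds valid for all methods have been harder to obtain. In 2004 I. Schurr and T. Szabó [10] proved the deterministic bound $\Omega(N^2/\log N)$. In 2026 an almost cubic bound was given in [11], and a superpolynomial bound was proved in [12] by means of a random family of acyclic orientations. An exponential deterministic bound is known for the abstract optimization problems of B. Gärtner [13], but their oracle is not subject to (1.2). J. Fearnley, S. Gordon, R. Mehta and R. Savani [14] placed sink finding in the class UEOPL and conjectured that it is complete for that class.

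In this paper we prove that, for an absolute constant $\gamma>0$ and all large $N$, every deterministic pivotal method has worst case cost at least

$$2^{\gamma N^{1/50}}. \tag{1.3}$$

To our knowledge this is the first lower bound for this problem that is exponential in a power of $N$. It excludes, in particular, deterministic methods of quasi-polynomial cost. We make no claim about randomized methods or acyclic orientations, so that the result does not contain that of [12].

The proof is an adversary argument that doubles the number of queries at each step of a recursion. The adversary answers the first half of the queries recursively. It then sets aside a small fraction of the coordinates and starts afresh on the others. The difficulty is to join the two halves into one orientation without changing any answer already given.

In Section 2 we introduce partial orientations and two operations on them. In Section 3 the vertices are interpreted as tournaments, and we define the data recorded by the adversary. In Section 4 these data are converted into partial orientations. Finally, in Section 5 we prove (1.3).

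## 2. PARTIAL ORIENTATIONS OF THE CUBE

A *partial vector* is an element $a$ of $\{-1,0,1\}^N$, and its support is $\{i:a_i\neq0\}$. We write $a\preceq a'$ if $a'$ agrees with $a$ on the support of $a$. We denote by $a\circ a'$ the vector equal to $a$ on the support of $a$ and to $a'$ elsewhere. If $a_ia'_i\ge0$ for all $i$, the two vectors are *compatible*, and we write $a\vee a'$ for $a\circ a'=a'\circ a$.

**DEFINITION 2.1.** Let $P:E\to\{-1,0,1\}^N$. An index $i$ *separates* $x$ and $y$ if $x_i\ne y_i$ and $P_i(x)=P_i(y)\ne0$. The map $P$ is a *partial orientation* if any two vertices with $P(x)\ne P(y)$ are separated by some index. The *cell* of $x$ is the set of vertices that agree with $x$ on the support of $P(x)$.

No index separates $x$ from a vertex of its cell. Hence a partial orientation is constant on each cell, and the cells partition $E$. Vertices in different cells are always separated. Constant maps are partial orientations, and a partial orientation without zero components satisfies (1.2).

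The next two lemmas are variants, for partial orientations, of the product and reorientation constructions of [10].

**LEMMA 2.2.** *Let $P$ be a partial orientation, and for each cell $D$ of $P$ let $R_D$ be a partial orientation. Then the map equal to $P(x)\circ R_D(x)$ for $x\in D$ is a partial orientation.*

*Proof.* Vertices in different cells are separated for $P$, and hence for the new map. Let $x,y\in D$ have different images. Then $R_D(x)\ne R_D(y)$, so that some $i$ separates them for $R_D$. Since $x_i\ne y_i$, this index is outside the support of $P(x)=P(y)$. It therefore separates them for the new map. ∎

**LEMMA 2.3.** *Let $P$ and $R$ be partial orientations. Let $\Omega$ be a union of cells of $P$ such that $P(x)\preceq R(x)$ for all $x\in\Omega$. Then the map equal to $P$ on $\Omega$ and to $R$ outside $\Omega$ is a partial orientation.*

*Proof.* It suffices to separate $x\in\Omega$ from $y\notin\Omega$. Let $x'$ agree with $x$ on the support of $P(x)$ and with $y$ elsewhere. Then $x'\in\Omega$, so that $x'\ne y$ and $P(x)=P(x')\preceq R(x')$.

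There is an $i$ with $x'_i\ne y_i$ and $R_i(x')=R_i(y)$. This is clear if $R(x')=R(y)$, and otherwise it follows from Definition 2.1. This index belongs to the support of $P(x)$. Hence $x_i\ne y_i$ and $P_i(x)=R_i(y)\ne0$. ∎

## 3. THE USE OF TOURNAMENTS

Let $k\ge1$ be an integer. We set

$$\Delta=\frac1{40k},\qquad \varepsilon=\frac{\Delta}{4k},\qquad s=\frac{\Delta}{8k},\qquad \eta=\frac{s}{3k},\qquad L=\frac{6k}{\varepsilon}, \tag{3.1}$$

$$b=K_1k^6,\qquad M=3kb,\qquad \Gamma=LM,\qquad \Lambda=\frac{16M}{\Delta^2},\qquad n=K_2k^{25}. \tag{3.2}$$

Thus $L=1/\eta=960k^3$, $\Gamma=O(k^{10})$ and $\Lambda=O(k^9)$. We fix the integer $K_1$, and then the integer $K_2$, so large that for every $k$

$$2\cdot3^{k(L+1)}e^{-\varepsilon b/8}<\tfrac14,\qquad 2n\,4^ke^{-n\eta^2/(2\Lambda^2)}<\tfrac14,\qquad 32\Gamma\Lambda\le\eta n. \tag{3.3}$$

The last inequality implies $16\Gamma\le\varepsilon n$, $2M\le\eta n$ and $M\le n/4-1$. For $0\le j\le k$ let

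$$\mu_j=(9j+1)\Delta\le\tfrac14,\qquad m_j=(2j+1)b\le M. \tag{3.4}$$

Until Theorem 5.2 we take $N=\binom n2$. The coordinates are the games among $n$ players, and the two signs are the two outcomes of a game. A vertex is then a tournament, and a partial vector prescribes the winner and the loser of some games. For disjoint sets of players $S,V$, let $[S,V]$ be the partial vector prescribing that every member of $S$ beats every member of $V$, and nothing else.

For a player $c$ and a nonempty set of players $U$, define the *loss rate*

$$u_c(x,U)=\frac{|\{d\in U: d\text{ beats }c\text{ in }x\}|}{|U|}.$$

Since this is an average of zeros and ones,

$$|u_c(x,U)-u_c(x,V)|\le\frac{|U\setminus V|}{|U|}\qquad\text{for }\emptyset\ne V\subseteq U. \tag{3.5}$$

The adversary will ensure that a queried vertex is not the sink by prescribing wins for some players who have high loss rates there. Such sets of players are recorded as *patterns*. After the first half of the queries it chooses a small set $W$ of players. The loss rates in $W$ determine a few further players, and these two groups suffice to detect every old pattern. Where nothing is detected, the old construction can be abandoned.

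**DEFINITION 3.1.** Let $h,j\ge0$ and $h+j\le k$. A *scheme* of height $0$ and grade $j$ is a set $p$ of $m_j$ players, which is its only *pattern*. A scheme of height $h\ge1$ and grade $j$ is a list $G=(A,W,C,B,\mathcal Q)$ such that:

(i) $A$ and $B$ are schemes of height $h-1$, of grades $j+1$ and $j$ respectively;

(ii) $W$ is a set of at most $2\varepsilon n$ players;

(iii) $C$ assigns to each $F\subseteq W$ a set $C(F)$ of at most $\Gamma$ players, which is empty if $|F|\ge m_j$, while if $|F|<m_j$ we have

$$|p\setminus C(F)|\le b\quad\text{for every pattern }p\text{ of }A\text{ with }p\cap W\subseteq F; \tag{3.6}$$

(iv) $\mathcal Q$ is a nonempty family of at most $2^{h-1}$ sets of $m_j$ players.

The patterns of $G$ are those of $A$, those of $B$, and the members of $\mathcal Q$.

By induction $G$ has at most $3^h$ patterns, each with at least $m_j$ and at most $M$ members. Let $\mathcal X(G)=\{\emptyset\}$ if $h=0$, and otherwise let

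$$\mathcal X(G)=\{W\}\cup\{W\cup X: X\in\mathcal X(A)\cup\mathcal X(B)\}.$$

This family has fewer than $2^{h+1}$ members, each of size at most $2h\varepsilon n$. A set $U$ of players is *$h$-admissible* if $|U|\ge n/2+3h\varepsilon n$. For $h$-admissible $U,V$ we define

$$d_G(x;U,V)=\Lambda\max_{c}\max_{X\in\mathcal X(G)}|u_c(x,U\setminus X)-u_c(x,V\setminus X)|.$$

This quantity satisfies the triangle inequality in $U,V$. From (3.3) and (3.5) we obtain

$$d_G(x;U,V)\le\eta\qquad\text{if }V\subseteq U\text{ and }|U\setminus V|\le16\Gamma. \tag{3.7}$$

We now define the *score* $\rho_G(x,U)\in[0,\mu_j]$ for $h$-admissible $U$. Write $\mu=\mu_j$ and $m=m_j$. If $h=0$, let

$$\rho_G(x,U)=\min\Big\{\mu,\ \min_{c\in p}u_c(x,U)\Big\}.$$

If $h\ge1$, let $U_1=U\setminus W$, $u_c=u_c(x,U_1)$ and $F_\theta=\{c\in W:u_c\ge\theta\}$. Put $z_c=1$ for $c\in W$, and

$$z_c=\frac1\Delta\int_{\mu+4\Delta}^{\mu+5\Delta}\mathbf 1[c\in C(F_\theta)]\,d\theta\qquad\text{for }c\notin W. \tag{3.8}$$

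With $\chi(t)=\min\{1,\max\{0,t\}\}$, let

$$w_c=\min\{u_c,\chi(4z_c-1)\},\qquad r=\text{the }m\text{th largest of the }w_c,\qquad \kappa=\max_{p\in\mathcal Q}\min_{c\in p}w_c,$$

$$\alpha=\chi\Big(\frac{r-\mu-3\Delta}{\Delta}\Big),\qquad \beta=\chi\Big(\frac{\mu+\Delta-r}{\Delta}\Big).$$

All these quantities depend on $(x,U)$. Finally let

$$\rho_G(x,U)=\min\Big\{\mu,\ \max\big\{\min\{\alpha,\rho_A(x,U_1)\},\ \kappa,\ \min\{\beta,\rho_B(x,U_1)\}\big\}\Big\}. \tag{3.9}$$

**LEMMA 3.2.** *Let $G$ have height $h$, and let $U,V$ be $h$-admissible. When $U$ is replaced by $V$, the score at $x$ changes by at most $d_G(x;U,V)$. If $h\ge1$, the same is true of $r$ and of every $z_c$.*

*Proof.* The case $h=0$ is immediate. Let $h\ge1$ and $\delta=d_G(x;U,V)/\Lambda$, and mark with a bar the quantities belonging to $V$. Then $|u_c-\bar u_c|\le\delta$ for every $c$.

Suppose that $C(F_\theta)\ne C(\bar F_\theta)$. Then $F_\theta\ne\bar F_\theta$, and one of these sets, say $F_\theta$, has fewer than $m$ members. A player $c$ in their symmetric difference satisfies $|u_c-\theta|\le\delta$. If $c\in F_\theta$, then $u_c$ is one of the $m$ largest loss rates in $W$. Otherwise the largest loss rate in $W$ below $\theta$ is one of the $m$ largest, and it lies in $[u_c,\theta)$.

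Allowing for both choices of the smaller set, we see that $\theta$ lies within $\delta$ of one of at most $2m$ fixed numbers. Hence $|z_c-\bar z_c|\le4M\delta/\Delta$. It follows that $w_c$, $r$ and $\kappa$ change by at most $16M\delta/\Delta$, and $\alpha,\beta$ by at most $\Lambda\delta$.

Both $d_A(x;U_1,V\setminus W)$ and $d_B(x;U_1,V\setminus W)$ are at most $d_G(x;U,V)$. The assertion follows from (3.9) by induction, since a maximum or a minimum changes by no more than the largest change of its arguments. ∎

**LEMMA 3.3.** *Let $G$ have height $h\geq1$, and let $U$ be $h$-admissible. If $\rho_A(x,U_1)\ge\mu+6\Delta$, then $r\ge\mu+4\Delta$ and $\rho_G(x,U)=\mu$.*

*Proof.* Following a maximizing term in (3.9) recursively, we find a pattern $p$ of $A$ and an $X\in\mathcal X(A)$ such that $u_c(x,U_1\setminus X)\ge\mu+6\Delta$ for all $c\in p$. Since $|X|/|U_1|\le4k\varepsilon=\Delta$, (3.5) gives $u_c\ge\mu+5\Delta$ for all $c\in p$.

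If $|F_{\mu+4\Delta}|\ge m$, then $r\ge\mu+4\Delta$, because $w_c=u_c$ on $W$.

Otherwise, for every $\theta$ in the interval of (3.8) we have $|F_\theta|<m$ and $p\cap W\subseteq F_\theta$. By (3.6),

$$\sum_{c\in p}(1-z_c)\le b.$$

Therefore at most $2b$ members of $p$ have $z_c<1/2$. Since $|p|\ge m+2b$, at least $m$ of them have $w_c=u_c$, and again $r\ge\mu+4\Delta$.

In both cases $\alpha=1$, so that $\rho_G(x,U)=\mu$. ∎

The following lemma is a sampling argument of the kind used for $\varepsilon$-nets [15].

**LEMMA 3.4.** *Let $h\geq 1$ and $h+j\le k$. Let $A$ be a scheme of height $h-1$ and grade $j+1$, let $U$ be $h$-admissible, and let $S$ be a set of at most $2^{h-1}$ vertices. Then there exist $W$ and $C$ satisfying (ii) and (iii) of Definition 3.1 such that*

$$d_A(x;U,U\setminus W)\le\eta\qquad\text{for all }x\in S. \tag{3.10}$$

*Proof.* Put each player in $W$ independently with probability $\varepsilon$. By Markov's inequality, $|W|\le2\varepsilon n$ with probability at least $1/2$.

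Consider the sets $p_0\setminus(p_1\cup\dots\cup p_l)$ with more than $b$ members, where $0\le l\le L$ and the $p_i$ are patterns of $A$. There are at most $2\cdot3^{k(L+1)}$ of them. By Chernoff's bound, each contains fewer than $\varepsilon b/2$ members of $W$ with probability at most $e^{-\varepsilon b/8}$. By (3.3), with probability greater than $3/4$ all of them contain at least $\varepsilon b/2$ members of $W$.

Next fix $x\in S$, $X\in\mathcal X(A)$ and a player $c$. Let $V=U\setminus X$, and for $d\in V$ let $\xi_d=\mathbf 1[d\text{ beats }c]-u_c(x,V)$. These numbers have sum zero, so that

$$u_c(x,V)-u_c(x,V\setminus W)=\frac1{|V\setminus W|}\sum_{d\in V\cap W}\xi_d.$$

The last sum has mean zero and consists of at most $n$ independent terms, each ranging in an interval of length at most one. By Hoeffding's inequality [16], its modulus exceeds $n\eta/(2\Lambda)$ with probability at most $2e^{-n\eta^2/(2\Lambda^2)}$. There are at most $n4^k$ triples $(x,X,c)$, so by (3.3) with probability greater than $3/4$ this happens for none of them.

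Fix $W$ with all three properties. Then $|V\setminus W|\ge n/2$ for each of the above sets $V$, and (3.10) follows.

Given $F\subseteq W$ with $|F|<m_j$, start from $C(F)=\emptyset$. As long as some pattern violates (3.6), add it to $C(F)$. Each of the first $L$ steps adds at least $\varepsilon b/2$ new members of $W$, all of which lie in $F$. Since $L\varepsilon b/2=M>|F|$, the process stops after fewer than $L$ steps. Thus $|C(F)|\le LM=\Gamma$. For $|F|\ge m_j$ let $C(F)=\emptyset$. ∎

## 4. THE PARTIAL ORIENTATIONS ASSOCIATED WITH A SCHEME

We associate with a scheme a family of partial orientations depending on a parameter $\tau$. A larger $\tau$ means that fewer games are prescribed. This allows the set $U$ to be reduced later without contradicting earlier answers.

**THEOREM 4.1.** *With every scheme $G$ of height $h$, every $h$-admissible $U$ and every $\tau\in[0,(2k-h)s]$ one can associate a map $P_G^\tau(\cdot,U)$ with the following properties.*

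(a) *It is a partial orientation, and the loser of every game that it prescribes belongs to $U$.*

(b) *On each of its cells, $\rho_G(\cdot,U)$ varies by at most $(2h+1)\eta$.*

(c) *If $V\subseteq U$ is $h$-admissible and $\tau+3h\eta+d_G(x;U,V)\le\bar\tau\le(2k-h)s$, then*

$$P_G^{\bar\tau}(x,V)\preceq P_G^\tau(x,U).$$

(d) *If $P_G^\tau(x,U)\preceq x$, then $\rho_G(x,U)\le(h+1)\eta$.*

*Proof.* We use induction on $h$. For $h=0$ let $P_G^\tau(x,U)=[p,U\setminus p]$. Properties (a) and (c) are clear. For $c\in p$, the games not prescribed contribute at most $2M/n\le\eta$ to $u_c(x,U)$, which gives (b) and (d).

Let $h\ge1$, and use the notation of Section 3. We note that

$$\tau\le\Delta/4,\qquad (2h+1)\eta\le3h\eta\le s\le\Delta/8. \tag{4.1}$$

*Construction.* Let

$$Z^-=\{c\notin W:z_c\ge\tfrac18+\tau\},\qquad Z^+=\{c\notin W:z_c\ge\tfrac18-\tau\},\qquad U_2=U_1\setminus Z^+.$$

Since $\sum_{c\notin W}z_c\le\Gamma$, we have $|Z^+|\le16\Gamma\le\varepsilon n$. Hence $U_1$ and $U_2$ are $(h-1)$-admissible, and (3.7) applies to this pair. Moreover $w_c=0$ for $c\notin W\cup Z^-$. Define

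$$T=[W,U_1],\qquad Y=[Z^-,U_2],$$

$$P_1=P_A^\tau(x,U_1),\qquad P_2=P_A^{\tau+s}(x,U_2),\qquad P_3=P_B^\tau(x,U_2). \tag{4.2}$$

Property (c) for $A$, together with (3.7) and (4.1), gives

$$P_2\preceq P_1. \tag{4.3}$$

The winners prescribed by $T$ lie outside $U_1$, while all losers in (4.2) lie in $U_1$. Thus $T$ is compatible with the other four vectors. Similarly the winners of $Y$ lie outside $U_2$, so that $Y$ is compatible with $P_2$ and with $P_3$.

The numbers $z_c$ depend only on the games between $W$ and $U_1$. Hence $Z^\pm$, $U_2$ and $Y$ are constant on each cell of the constant map $T$. By Lemma 2.2, $T\vee Y$ and $T\vee P_2$ are partial orientations. We shall use two observations.

(O1) *On a cell of $T\vee Y$, each of $r,\kappa,\alpha,\beta$ varies by at most $\eta$.* Indeed the $z_c$ are constant there. For $c\in W\cup Z^-$ the rate $u_c$ varies by at most $2|Z^+|/n\le\eta\Delta$, and for all other $c$ we have $w_c=0$.

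(O2) *On a cell of $T\vee P_2$, the function $\rho_A(\cdot,U_1)$ varies by at most $(2h+1)\eta$.* Indeed $U_2$ is constant there, and $\rho_A(\cdot,U_2)$ varies by at most $(2h-1)\eta$ by (b). By Lemma 3.2 and (3.7), it differs from $\rho_A(\cdot,U_1)$ by at most $\eta$. The same statement holds for $\rho_B(\cdot,U_1)$ on a cell of $T\vee P_3$.

Let $\gamma_1$ and $\gamma_2$ be the minima of $\rho_A(\cdot,U_1)$ on the cell of $x$ for $P_1$ and for $T\vee P_2$, respectively. Let $\gamma_3$ be the minimum of $r$ on the cell of $x$ for $T\vee Y$. Then

$$0\le\rho_A(x,U_1)-\gamma_l\le3h\eta\quad(l=1,2),\qquad 0\le r-\gamma_3\le\eta. \tag{4.4}$$

Consider the conditions

$$\begin{aligned}
&\text{(C1)}\quad\gamma_1\ge\mu+8\Delta-\tau,\\
&\text{(C2)}\quad\gamma_2\ge\mu+7\Delta+\tau,&&\text{(C3)}\quad\gamma_2\ge\mu+7\Delta-\tau,\\
&\text{(C4)}\quad\gamma_3\ge\mu+2\Delta+\tau,&&\text{(C5)}\quad\gamma_3\ge\mu+2\Delta-\tau.
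\end{aligned}$$

Each condition implies the next. For (C1) this follows from (4.1) and (4.4), and for (C2) and (C4) it is obvious. If (C3) holds, then $\rho_A(x,U_1)\ge\mu+6\Delta$, so that Lemma 3.3 and (4.4) give (C4). Lemma 3.3 also shows that

$$\text{(C3) implies }\rho_G(x,U)=\mu. \tag{4.5}$$

We define $P=P_G^\tau(x,U)$ by the following table.

| First condition that holds | $P$ |
|---|---|
| (C1) | $P_1$ |
| (C2) | $T\vee P_1$ |
| (C3) | $T\vee P_2$ |
| (C4) | $T\vee Y\vee P_2$ |
| (C5) | $T\vee Y$ |
| none | $T\vee Y\vee P_3$ |

By (4.3), an equivalent description is that $P$ is the join of the following terms:

$$\begin{gathered}T\text{ if (C1) fails},\qquad P_1\text{ if (C2) holds},\qquad Y\text{ if (C3) fails},\\ P_2\text{ if (C4) holds},\qquad P_3\text{ if (C5) fails}.\end{gathered} \tag{4.6}$$

*Proof of (a).* Conditions (C2) and (C3) are constant on the cells of $T\vee P_2$. On each such cell, compose $T\vee P_2$ with $P_1$ if (C2) holds, with $Y$ if (C3) fails, and with $0$ otherwise. By Lemma 2.2 the result $R$ is a partial orientation.

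The set where (C1) holds is a union of cells of $P_1$, and on it $R=T\vee P_1\succeq P_1$. By Lemma 2.3 we may replace $R$ by $P_1$ there.

The set where (C4) fails is disjoint from the previous one and is a union of cells of $T\vee Y$. On it (C3) fails, so that $R=T\vee Y\vee P_2$. By Lemma 2.3 we may replace this by $T\vee Y$.

Call the resulting partial orientation $P^\circ$. It is given by the table with $P_3$ omitted. The set where (C5) fails is a union of cells of $T\vee Y$ on which $P^\circ=T\vee Y$, so these are also cells of $P^\circ$. Composing on them with $P_B^\tau(\cdot,U_2)$ gives $P$, which is a partial orientation by Lemma 2.2. All its losers lie in $U_1\subseteq U$.

*Proof of (b).* Let $D$ be a cell of $P$. If (C3) holds throughout $D$, the score is constant on $D$ by (4.5). Otherwise choose $x\in D$ at which (C3) fails. Then $P\succeq T\vee Y$ at $x$, so that $D$ lies in a cell of $T\vee Y$. Thus (O1) applies, and $\gamma_3$ is constant on $D$.

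If (C4) holds, then $D$ lies in a cell of $T\vee P_2$, and (O2) bounds the variation of $\rho_A(\cdot,U_1)$. If (C4) fails, then $r<\mu+3\Delta$ and $\alpha=0$ on $D$.

If (C5) fails, then $D$ lies in a cell of $T\vee P_3$, and (O2) bounds the variation of $\rho_B(\cdot,U_1)$. If (C5) holds, then $r\ge\mu+\Delta$ and $\beta=0$ on $D$.

So each of the three terms of the maximum in (3.9) varies by at most $(2h+1)\eta$.

*Proof of (c).* Mark with a bar the quantities belonging to $(x,V,\bar\tau)$, and let $d=d_G(x;U,V)$. Lemma 3.2 and (4.4) give

$$|\gamma_l-\bar\gamma_l|\le d+3h\eta\le\bar\tau-\tau\qquad(l=1,2,3).$$

Each requirement in (4.6) becomes stricter by $\bar\tau-\tau$ when $\tau$ is replaced by $\bar\tau$. Hence, whenever a term is present in $\bar P$, the corresponding term is present in $P$. It remains to compare these terms.

Since $|z_c-\bar z_c|\le\bar\tau-\tau$, we have $\bar Z^-\subseteq Z^-$ and $\bar Z^+\supseteq Z^+$. Since $\bar U_1\subseteq U_1$, it follows that $\bar U_2\subseteq U_2$. Therefore $\bar T\preceq T$ and $\bar Y\preceq Y$. Moreover $d_A(x;U_1,\bar U_1)\le d$, while (3.7) and the triangle inequality give

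$$d_A(x;U_2,\bar U_2)\le d+2\eta,\qquad d_B(x;U_2,\bar U_2)\le d+2\eta.$$

Since $\bar\tau-\tau\ge3(h-1)\eta+d+2\eta$, property (c) for $A$ and $B$ gives $\bar P_l\preceq P_l$ for $l=1,2,3$.

*Proof of (d).* Let $P\preceq x$. If (C3) held, then (4.6) would give $P_2\preceq x$. By (d) for $A$, Lemma 3.2 and (3.7), we would have $\rho_A(x,U_1)\le(h+1)\eta$, which contradicts (C3).

Hence (C3) fails and $T\vee Y\preceq x$. Every $c\in W\cup Z^-$ then has $u_c\le2|Z^+|/n\le\eta$, so that $r\le\eta$ and $\kappa\le\eta$. Thus $\alpha=0$, (C5) fails, and $P_3\preceq x$. As before, $\rho_B(x,U_1)\le(h+1)\eta$. Property (d) now follows from (3.9). ∎

We note that $P^\circ$, the numbers $w_c$, and conditions (C1)–(C5) do not depend on $B$ or $\mathcal Q$.

## 5. THE LOWER BOUND FOR PIVOTAL METHODS

**LEMMA 5.1.** *Let $h,j\ge0$, $h+j\le k$, and let $U$ be $h$-admissible. There is a strategy for answering $2^h$ adaptively chosen queries with the following property. After the last answer there exist a unique sink orientation $g$ and a scheme $G$ of height $h$ and grade $j$ such that, for every queried vertex $x$, the answer given was $g(x)$ and*

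$$P_G^{hs}(x,U)\preceq g(x),\qquad \rho_G(x,U)=\mu_j. \tag{5.1}$$

*Proof.* We use induction on $h$. Let $h=0$, and let $x$ be the query. Suppose that $t\ge1$ members of $U$ have $u_c(x,U)<1/4$. They suffer $\binom t2$ losses among themselves, so that $(t-1)/2<|U|/4$. Hence at least $|U|/2-1\ge M$ players have loss rate at least $1/4\ge\mu_j$. Let $p$ consist of $m_j$ of them. Let $g$ be a constant map whose value extends $[p,U\setminus p]$, and answer $g(x)$. Then (5.1) holds.

Now let $h\ge1$. Answer the first $2^{h-1}$ queries with the strategy for $(h-1,j+1,U)$. This gives a scheme $A$ and a unique sink orientation $g_A$. Choose $W$ and $C$ by Lemma 3.4, with $S$ the set of these queries. Together with $U$ and $\tau=hs$, these data determine $P^\circ$ and (C1)–(C5) on the whole cube.

Pass each of the remaining $2^{h-1}$ queries $x$ to the strategy for $(h-1,j,U_1)$, and let $a$ be its reply. Answer $P^\circ(x)\circ g_A(x)$ if (C5) holds at $x$, and $P^\circ(x)\circ a$ otherwise. Put in $\mathcal Q$ a set of $m_j$ players with the largest values of $w_c$ at $x$.

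At the end the second strategy gives a scheme $B$ and a unique sink orientation $g_B$. Let $G=(A,W,C,B,\mathcal Q)$ and

$$g(x)=\begin{cases}P^\circ(x)\circ g_A(x)&\text{if (C5) holds at }x,\\ P^\circ(x)\circ g_B(x)&\text{otherwise.}\end{cases} \tag{5.2}$$

The set where (C5) fails is a union of cells of $P^\circ$. By Lemma 2.2, $g$ is therefore a unique sink orientation. It agrees with the answers given in the second half.

Let $x$ be a query of the first half. By (3.10) and Lemma 3.2,

$$\rho_A(x,U_1)\ge\mu_{j+1}-\eta=\mu_j+9\Delta-\eta.$$

By (4.1) and (4.4), condition (C1) holds at $x$. Hence $\rho_G(x,U)=\mu_j$ by (4.5). Using (3.10), Theorem 4.1(c) and the induction hypothesis, we obtain

$$P_G^{hs}(x,U)=P^\circ(x)=P_A^{hs}(x,U_1)\preceq P_A^{(h-1)s}(x,U)\preceq g_A(x).$$

Thus $g(x)=g_A(x)$, which is the answer that was given, and (5.1) holds.

Let $x$ be a query of the second half. If $r\ge\mu_j$, then $\kappa\ge\mu_j$ by the choice of $\mathcal Q$. If $r<\mu_j$, then $\beta=1$, and $\rho_B(x,U_1)=\mu_j$ by induction. In both cases $\rho_G(x,U)=\mu_j$.

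If (C5) holds at $x$, then $P_G^{hs}(x,U)=P^\circ(x)\preceq g(x)$. If it fails, then (3.7), Theorem 4.1(c) and the induction hypothesis give

$$P_3=P_B^{hs}(x,U_2)\preceq P_B^{(h-1)s}(x,U_1)\preceq g_B(x).$$

Hence $P_G^{hs}(x,U)=P^\circ(x)\circ P_3\preceq g(x)$. ∎

**THEOREM 5.2.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $N$. Every deterministic method that finds the sink of every unique sink orientation of the $N$-dimensional cube makes at least $2^{\gamma N^{1/50}}$ vertex evaluations on some such orientation.*

*Proof.* First let $N=\binom n2$ with $n=K_2k^{25}$. The set $U$ of all players is $k$-admissible, since $3k\varepsilon\le1/2$. Run the method against the strategy of Lemma 5.1 for $(k,0,U)$. If the method stops before making $2^k$ evaluations, use its output for all the remaining queries.

The answers agree with a unique sink orientation $g$. Every queried vertex satisfies

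$$\rho_G(x,U)=\mu_0=\Delta>(k+1)\eta.$$

By Theorem 4.1(d), $P_G^{ks}(x,U)\not\preceq x$. Since $P_G^{ks}(x,U)\preceq g(x)$, we have $g(x)\ne x$. So no queried vertex is the sink of $g$, and a correct method makes at least $2^k$ evaluations on $g$.

For general $N$, take the largest $k$ with $\binom n2\le N$. Then $k\ge\gamma N^{1/50}$ for large $N$. Apply the strategy to the first $\binom n2$ coordinates, ignoring the others, and set $g_i=1$ for every additional index. This preserves (1.2), and the same argument applies. ∎

## 6. CONCLUSIONS

Property (1.2) does not suffice to give any deterministic pivotal method a polynomial or quasi-polynomial cost, even when block pivots and unlimited memory are allowed. A bound of that kind for problem (1.1) must use further information about $H$ and $q$. Theorem 5.2 gives no lower bound for methods that use such information, as the continuous methods of [1, 2] do.

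We have not tried to optimize the exponent $1/50$. Determinism is essential to our proof, because the patterns, and hence the sets $W$ and $C(F)$, are chosen in response to the queries actually made. We do not know whether a bound of the form (1.3) holds for randomized methods or for acyclic orientations.
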